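\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\nb}{{\bar n}}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sph}{\mathbb S}

\title{Stabilization by a quantum projection filter:\\ a correction and a short proof for almost every initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Amini, Mason and Ramadan on the exponential stabilization of a monitored spin by a feedback computed from a projection filter. As stated, the theorem fails for some initial states of the filter. We give a short, self-contained proof of a corrected version. The conditions on the feedback are the original ones, imposed on the exponential family continued to amplitudes of either sign. We require in addition that the initial coherences of the filter between adjacent levels have nonzero real parts, and that its initial populations avoid a null set. Counterexamples show that neither requirement can be dropped in general. Under these conditions the sample Lyapunov exponent is at most $-\eta$, where $\eta$ is the detector efficiency, for every target eigenstate and every initial state of the spin.
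\end{abstract}

\section{Introduction}
A continuous quantum non-demolition (QND) measurement drives a quantum system toward a random eigenstate of the measured observable. Feedback is used to choose this eigenstate in advance. The controller is usually a function of the conditional state given by Belavkin's filter~\cite{Bel}. For an $N$-level system this means integrating $N^2-1$ equations in real time, which motivates the use of smaller filters. Projection filters, introduced in the quantum setting in~\cite{vHM}, confine the estimate to a low-dimensional family of states. The exponential family considered here comes from~\cite{GZP}.

For angular momentum systems, global stabilization was obtained in~\cite{MvH} with a switching law. In~\cite{LAM19}, exponential convergence under continuous feedback was derived from local stability and the support theorem. This was extended in~\cite{LAM21} to full-size filters with a wrong initial state and wrong parameters. Filters that track only populations were proposed in~\cite{CSR} and analyzed in~\cite{LA,LD}; see~\cite{LZGD} for a recent review. For the projection filter, Amini, Mason and Ramadan~\cite[Theorem~4.4]{AMR} state almost sure convergence with exponent at most $-\eta$ for the two extreme eigenstates and $-\eta/2$ for the others. Their proof is a sketched adaptation of~\cite{LAM21}, and we know of no other.

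That statement allows any initial filter state with positive diagonal, and in this generality it is false. It already fails for the initial state and the first feedback simulated in~\cite[Section~6]{AMR}. Two features of the full-size filter are lost in the projection. First, the control no longer creates coherences, so it may have no effect on the filter. Second, a population of the filter may vanish in finite time, after which the filter can miss the corresponding eigenstate forever.

In this paper we prove the theorem with one restriction for each of these obstructions: a nondegeneracy condition on the initial coherences, and the exclusion of a null set of initial populations. The filter is continued through the zeros of its populations as in~\cite[Section~5]{AMR}, and the conditions on the feedback are imposed on the continued family. We obtain the exponent $-\eta$ for all targets, and the true initial state need not have full rank.

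The proof rests on writing the filter as a real unit vector. A maximum argument on one closed invariant set shows that this vector always converges to the target. The control then dies out, and the true state collapses onto some eigenstate. A wrong eigenstate can be selected only from a null set of filter states. The rate follows by variation of constants. We keep the combination of local stability and reachability from~\cite{MvH,LAM19,LAM21}, but need no rank-propagation lemmas, no recurrence theorem for the coupled system and no general Lyapunov theorem. The only results quoted are the standard ones in Appendix~\ref{app}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:filter} the filter. Section~\ref{sec:main} states and proves the stabilization theorem. The counterexamples are in Section~\ref{sec:counter}, and Section~\ref{sec:concl} concludes.

\medskip\noindent\textbf{Notation.}
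We write $\mathcal S_N$ for the set of $N\times N$ density matrices and $\Sph$ for the unit sphere of $\RR^N$ with its surface measure. We set $\chi(f)=\limsup_{t\to\infty}t^{-1}\log\|f(t)\|$. The drift of a process is the coefficient of $dt$ in its It\^o differential. The letter $C$ and the symbol $O(\cdot)$ involve deterministic constants that depend only on the model and the feedback.

\section{Problem description}\label{sec:model}
Let $N\ge2$ and $J=(N-1)/2$. Let $e_0,\dots,e_{2J}$ be the canonical basis and $A_k=e_ke_k^\dagger$. The angular momentum operators act by
\[
J_ze_k=\lambda_ke_k,\qquad J_ye_k=-ic_ke_{k-1}+ic_{k+1}e_{k+1},\qquad \lambda_k=J-k,\quad c_k=\tfrac12\sqrt{k(N-k)}.
\]
The true state $\rho_t\in\mathcal S_N$ and the observation $Y$ satisfy
\begin{equation}\label{eq:sme}
d\rho=\mathcal D_u(\rho)\,dt+\sqrt\eta\,(J_z\rho+\rho J_z-2m\rho)\,dW,\qquad dY=dW+2\sqrt\eta\,m\,dt .
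\end{equation}
Here $W$ is a Wiener process under $\PP$, $\eta\in(0,1]$, $m=\Tr(J_z\rho)$, $u$ is the control, and
\[
\mathcal D_u(\rho)=-i[\omega J_z+uJ_y,\rho]-\tfrac12[J_z,[J_z,\rho]],\qquad \omega>0 .
\]
Put $p_k=\Tr(\rho A_k)$ and $\Theta_k(\rho)=\Tr(i[J_y,\rho]A_k)$. Then
\begin{equation}\label{eq:p}
dp_k=-u\,\Theta_k(\rho)\,dt+2\sqrt\eta\,(\lambda_k-m)p_k\,dW,\qquad |\Theta_k(\rho)|\le C\sqrt{p_k}.
\end{equation}
We also use that $\rho=\check\rho/\Tr\check\rho$, where $\check\rho$ solves the Zakai equation in Stratonovich form,
\begin{equation}\label{eq:zakai}
d\check\rho=\Big(-i[\omega J_z+uJ_y,\check\rho]+(1-\eta)J_z\check\rho J_z-\tfrac{1+\eta}2(J_z^2\check\rho+\check\rho J_z^2)\Big)dt+\sqrt\eta\,(J_z\check\rho+\check\rho J_z)\circ dY .
\end{equation}
The goal is to drive $\rho_t$ to a prescribed eigenstate $A_\nb$. The error is measured by the Bures distance $d_B(\rho,A_\nb)=(2-2\sqrt{p_\nb})^{1/2}\le(2(1-p_\nb))^{1/2}$.

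\section{Quantum projection filter in amplitude coordinates}\label{sec:filter}
Fix $\bar\rho_0\in\mathcal S_N$ with positive diagonal. The family $\mathcal M$ consists of the normalizations $\rho_\theta$ of the matrices $e^{\frac12\sum\theta_kA_k}\bar\rho_0\,e^{\frac12\sum\theta_kA_k}$, $\theta\in\RR^N$. The projection filter is defined in~\cite[(3.8)]{AMR} by
\begin{equation}\label{eq:theta}
d\theta_k=-u\,\frac{\Theta_k(\rho_\theta)}{\Tr(\rho_\theta A_k)}\,dt-2\eta\lambda_k^2\,dt+2\sqrt\eta\,\lambda_k\,dY,\qquad\theta(0)=0 .
\end{equation}
Set
\[
\gamma_{jk}=\frac{(\bar\rho_0)_{jk}}{\sqrt{(\bar\rho_0)_{jj}(\bar\rho_0)_{kk}}},\qquad z_k=e^{\theta_k/2}\sqrt{(\bar\rho_0)_{kk}},\qquad x=\frac z{\|z\|}.
\]
Then $\rho_\theta=\hat\rho(x):=(\gamma_{jk}x_jx_k)_{j,k}$. Choosing $\bar\rho_0$ amounts to choosing the normalized coherences $\gamma$ and the populations $x_k(0)^2$. Let $K$ be the real antisymmetric tridiagonal matrix with $K_{k,k-1}=c_k\operatorname{Re}\gamma_{k-1,k}$. Since $\Theta_k(\hat\rho(x))=-2x_k(Kx)_k$, equation~\eqref{eq:theta} becomes
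\begin{equation}\label{eq:z}
dz=(uK-\eta J_z^2)z\,dt+\sqrt\eta\,J_zz\circ dY .
\end{equation}
If a coordinate of $z$ reaches zero, $\theta$ explodes, but~\eqref{eq:z} remains regular. We therefore take~\eqref{eq:z} as the filter equation, with $x\in\Sph$ and a feedback $u=u(x)$ that is even and of class $\mathcal C^1$. It agrees with~\eqref{eq:theta} as long as the latter has a solution.

Let $E_t=\exp(\sqrt\eta J_zY_t-\eta J_z^2t)$. The classical substitution $w=E_t^{-1}z$ (see~\cite{Sus}) turns~\eqref{eq:z} into the ordinary differential equation $\dot w=uE_t^{-1}KE_tw$. Its right-hand side is $\mathcal C^1$ and homogeneous of degree one in $w\neq0$. Hence, \emph{for each continuous path $Y$, the map $x(0)\mapsto x(t)$ is a $\mathcal C^1$ diffeomorphism of $\Sph$}. Likewise $E_t^{-1}\check\rho E_t^{-1}$ solves a linear ordinary differential equation. We may thus regard all processes as functions of $Y$, and $\PP$ as the law of $Y$.

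Let $\PP_n$ be the law under which $B^n_t=Y_t-2\sqrt\eta\lambda_nt$ is a Wiener process. It describes the output of a spin at rest in $A_n$. The use of these laws is borrowed from the open-loop theory~\cite{BP}. By Girsanov's theorem, $\PP$, $\PP_n$ and the Wiener measure are equivalent on finite time intervals.

Where $x_\nb\ne0$ we use the coordinates $\xi=(x_k/x_\nb)_{k\ne\nb}\in\RR^{2J}$. Up to constant factors they are those of~\cite[Section~5]{AMR}. Put $\Phi_k=(E_t)_{kk}/(E_t)_{\nb\nb}$. Then
\begin{equation}\label{eq:xi}
\frac d{dt}\frac{\xi_k}{\Phi_k}=\frac{u\,F_k(\xi)}{\Phi_k},\qquad F_k(\xi)=\frac{(Kx)_k-\xi_k(Kx)_\nb}{x_\nb},
\end{equation}
where $F_k$ is a polynomial with $F_k(0)=K_{k\nb}$. For every $n$,
\begin{equation}\label{eq:Phi}
\log\Phi_k=s_kB^n_t+\mu_{nk}t,\qquad s_k=\sqrt\eta\,(\nb-k),\quad\mu_{nk}=\eta\big((n-\nb)^2-(n-k)^2\big).
\end{equation}

\section{Feedback stabilization}\label{sec:main}
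Our first assumption says that $K$ couples every pair of adjacent levels.

\medskip\noindent\textbf{A0:} $\operatorname{Re}\gamma_{k-1,k}\ne0$ for $k=1,\dots,2J$.

\medskip\noindent The other four are those of~\cite{AMR}, written for $x\in\Sph$.

\medskip\noindent\textbf{A1:} $u\in\mathcal C^1(\Sph,\RR)$ is even, $u(e_\nb)=0$, and $u(e_k)\ne0$ for $k\neq\nb$.

\medskip\noindent\textbf{A2:} $|u(x)|\le c\,(1-x_\nb^2)^{r/2}$ for some $c>0$ and $r>1$.

\medskip\noindent\textbf{A3:} $u$ vanishes in a neighborhood of $\pm e_\nb$.

\medskip\noindent\textbf{A4:} If $0<x_\nb^2<1$ and $x^TJ_zx=\lambda_\nb$, then
$2\eta\,(x^TJ_z^2x-\lambda_\nb^2)\,x_\nb^2>u(x)\,\Theta_\nb(\hat\rho(x))$.

\medskip\noindent Given \textbf{A1}, assumption \textbf{A3} implies \textbf{A2}, and \textbf{A2} gives $|u|\le c\|\xi\|^r$.

\begin{theorem}\label{thm}
Assume \textbf{A0}, \textbf{A1} and one of the following:
\begin{itemize}
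\item[(a)] $\nb\in\{0,2J\}$ and \textbf{A2} holds;
\item[(b)] \textbf{A3} and \textbf{A4} hold.
\end{itemize}
Then there is a null set $\mathcal N\subset\Sph$ such that, for every $x(0)\notin\mathcal N$ and every $\rho_0\in\mathcal S_N$, the solution of~\eqref{eq:sme} and~\eqref{eq:z} satisfies
\[
\limsup_{t\to\infty}\frac1t\log\Big(d_B(\rho_t,A_\nb)+d_B\big(\hat\rho(x(t)),A_\nb\big)\Big)\le-\eta\qquad\text{a.s.}
\]
In case (b), the conclusion also holds for every initialization from which the solution of~\eqref{eq:theta} almost surely does not explode.
\end{theorem}

The hypotheses of the theorem are in force throughout this section. Estimates involving $\xi$ are meant for $\|\xi\|\le1$.

\subsection{Convergence of the projection filter}

\begin{lemma}\label{lem:local}
There is an open neighborhood $\mathcal B$ of $(A_\nb,\pm e_\nb)$ from every point of which $\PP(\xi\to0)\ge1/2$. From any initial condition, $\chi(\xi)<0$ a.s.\ on the event $\{p_\nb\to1,\ \xi\to0\}$.
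\end{lemma}
\begin{proof}
Let $V=\sum_{k\ne\nb}|\xi_k|$ and $U=V+1-p_\nb$. By~\eqref{eq:Phi} with $n=\nb$, the drift of $\Phi_k$ is at most $(-\eta/2+C(1-p_\nb))\Phi_k$. Writing $|\xi_k|=\Phi_k|\xi_k/\Phi_k|$ and using~\eqref{eq:xi} and~\eqref{eq:p}, we see that the drifts of $U$ and $V$ are both at most
\[
\big(-\eta/2+C(1-p_\nb)\big)V+CV^r .
\]
For small $\varepsilon$ this is at most $-\eta V/4$ on $\{U<\varepsilon\}$. Thus $U$ and $e^{\eta t/4}V$, stopped on leaving this set, are nonnegative supermartingales. From $\mathcal B=\{U<\varepsilon/2\}$ the probability of leaving is at most $1/2$. On the paths that never leave, $e^{\eta t/4}V$ is a.s.\ bounded. This proves the first claim. The second follows by starting the argument at each integer time.
\end{proof}

Replace $\circ\,dY$ by $v(t)\,dt$ in~\eqref{eq:zakai} and~\eqref{eq:z}, with $v$ piecewise constant, and normalize. This defines a deterministic control system on the compact space $\mathcal S_N\times\Sph$. The invariant subspace step in the next proof is a variant of the kernel argument in~\cite[Proposition~4.5]{LAM19}.

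\begin{lemma}\label{lem:reach}
Every $(\rho,x)$ with $x\ne\pm e_\nb$ can be steered into $\mathcal B$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of points that cannot be steered into $\mathcal B$. It is closed and forward invariant under every control. Applying $v=s/(\sqrt\eta\,T)$ during a time $T\to0$ shows that $Z$ is invariant under the maps
\[
\varphi_s(\rho,x)=\Big(\frac{e^{sJ_z}\rho\,e^{sJ_z}}{\Tr(e^{2sJ_z}\rho)},\frac{e^{sJ_z}x}{\|e^{sJ_z}x\|}\Big),\qquad s\in\RR .
\]
Suppose that $Z^*=Z\cap\{x\ne\pm e_\nb\}$ is nonempty. We first claim that
\begin{equation}\label{eq:dense}
\text{the points with }p_\nb\,x_\nb\ne0\text{ are dense in }Z^*.
\end{equation}

Let $\mathcal U$ be a nonempty relatively open subset of $Z\cap\{u\ne0\}$, and let $H$ be the intersection of the kernels of $\rho$ over $(\rho,x)\in\mathcal U$. Trajectories starting in $\mathcal U$ stay there for a short time, so for $\psi\in H$ we may differentiate the identity $\rho\psi=0$. Along $\varphi_s$ this gives $J_z\psi\in H$. Along~\eqref{eq:zakai} with $v=0$ it then gives $u\rho J_y\psi=0$, so $J_y\psi\in H$. A subspace invariant under $J_z$ is spanned by basis vectors, and $J_y$ couples all adjacent levels. Since $H\neq\mathbb C^N$, we get $H=\{0\}$. In the same way, $\{\psi\in\RR^N:\psi^Tx=0\text{ on }\mathcal U\}$ is invariant under $J_z$ and $K$, and so is zero by \textbf{A0}. Therefore the open conditions $p_\nb\ne0$ and $x_\nb\ne0$ each hold on a dense subset of $Z\cap\{u\ne0\}$, and so does their conjunction.

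If $x\ne\pm e_\nb$, then $e^{sJ_z}x/\|e^{sJ_z}x\|$ tends to some $\pm e_k$ with $k\ne\nb$, either as $s\to+\infty$ or as $s\to-\infty$. By \textbf{A1}, each point of $Z^*$ is thus sent into $\{u\ne0\}$ by some $\varphi_s$. This map is a homeomorphism of $Z$ preserving the condition $p_\nb x_\nb\ne0$, which proves~\eqref{eq:dense}.

In case (a), $\varphi_s$ sends any point with $p_\nb x_\nb\neq0$ into $\mathcal B$ when $s$ is large and of the right sign. This contradicts~\eqref{eq:dense}.

In case (b), let $q=\sup_{Z^*}x_\nb^2$, which is positive by~\eqref{eq:dense}. If $q<1$, it is attained in $Z^*$. At a maximizer,
\[
\frac d{dt}x_\nb^2=-u\,\Theta_\nb(\hat\rho(x))+2\eta\,(x^TJ_z^2x-\lambda_\nb^2)\,x_\nb^2+2\sqrt\eta\,v\,(\lambda_\nb-x^TJ_zx)\,x_\nb^2
\]
is nonpositive for every $v\in\RR$. This forces $x^TJ_zx=\lambda_\nb$ and then contradicts \textbf{A4}. So $q=1$. By~\eqref{eq:dense} and \textbf{A3}, $Z^*$ contains a point with $p_\nb>0$ and with $\xi$ in a ball around $0$ on which $u=0$. Apply $v=2\sqrt\eta\lambda_\nb$ from this point. Then $\xi_k$ and $\sqrt{p_k/p_\nb}$ are multiplied by $e^{-\eta(k-\nb)^2t}$, and $u$ remains zero. The trajectory enters $\mathcal B$, a contradiction.
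\end{proof}

\begin{proposition}\label{prop:filter}
From every initial condition, $\xi(t)\to0$ almost surely.
\end{proposition}
\begin{proof}
Let $g(\rho,x)$ be the probability that $x_\nb^2(t)\to1$ starting from $(\rho,x)$. By Lemma~\ref{lem:local},
$g\ge\frac12\PP\big((\rho_t,x(t))\in\mathcal B\big)$ for each $t$. The right-hand side is lower semicontinuous in the initial condition. If $x\ne\pm e_\nb$, it is positive for some $t$, by Lemma~\ref{lem:reach} and the support theorem. Hence $g$ has a positive lower bound on each compact set $\{x_\nb^2\le1-\varepsilon\}$. A path with $x_\nb^2\not\to1$ visits such a set at arbitrarily large rational times. But L\'evy's zero-one law gives $g(\rho_t,x(t))\to0$ along the rationals for almost every such path. These paths therefore form a null event.
\end{proof}

\subsection{Exclusion of the other eigenstates}
It remains possible that the filter converges to the target while $\rho_t$ converges to another eigenstate. The next two lemmas deal with this. In case (b), where $u$ eventually vanishes, only the first paragraph of the proof of Lemma~\ref{lem:null} is needed.

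\begin{lemma}\label{lem:int}
Let $\mathcal E$ be the event that $\xi(t)\to0$ and that $\|\xi(t)\|^\alpha$ is integrable near $t=\infty$ for every $\alpha>0$. Then $\PP(\mathcal E)=1$.
\end{lemma}
\begin{proof}
The flow fixes $\pm e_\nb$, so we may assume that $\xi$ never vanishes. It suffices to treat irrational $\alpha\in(0,1)$. For such $\alpha$, the numbers $\kappa_{nk}=\alpha\mu_{nk}+\alpha^2s_k^2/2$ with $k\ne\nb$ are all nonzero.

By~\eqref{eq:xi} and~\eqref{eq:Phi}, the generator of $\xi$ under $\PP_n$ is $\mathscr L_n=\frac12D^2+D_n+uF\cdot\nabla$, where $D=\sum_js_j\xi_j\partial_j$ and $D_n=\sum_j\mu_{nj}\xi_j\partial_j$. Without the control term, $|\xi_k|^\alpha$ would be an eigenfunction with eigenvalue $\kappa_{nk}$. We use its smoothed version $f_k=Q^{\alpha/2}$, where $Q=\xi_k^2+\|\xi\|^{2r}$. With $\sigma=\|\xi\|^r/\sqrt Q\le1$, we have
\[
\frac{DQ}Q=2s_k+O(\sigma),\quad\frac{D^2Q}Q=4s_k^2+O(\sigma),\quad\frac{D_nQ}Q=2\mu_{nk}+O(\sigma),\quad\frac{uF\cdot\nabla Q}Q=O(\sigma),
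\]
the last because $\|\nabla Q\|\le C\sqrt Q$. Since $\sigma f_k\le\sigma^\alpha f_k=\|\xi\|^{r\alpha}$, it follows that $\mathscr L_nf_k=\kappa_{nk}f_k+O(\|\xi\|^{r\alpha})$.

Under $\PP$ we have $df_k=\big(\mathscr L_nf_k+2\sqrt\eta(m-\lambda_n)Df_k\big)dt+Df_k\,dW$. By~\eqref{eq:p}, the drift of $p_nf_k$ is therefore $p_n\mathscr L_nf_k-u\Theta_n(\rho)f_k$. As $\sum_np_n=1$, the function
\[
G=\sum_n\sum_{k\ne\nb}\frac{p_nf_k}{\kappa_{nk}}\qquad\text{has drift}\qquad\sum_{k\ne\nb}f_k+o(\|\xi\|^\alpha)\ge\tfrac12\|\xi\|^\alpha
\]
on a small ball $\{\|\xi\|<\varepsilon\}$, where $G$ is bounded. Let $T$ be an integer and $\tau$ the first time $t\ge T$ outside this ball. It\^o's formula gives $\mathbb E\int_T^\tau\|\xi\|^\alpha dt<\infty$. By Proposition~\ref{prop:filter}, almost surely $\tau=\infty$ for some $T$.
\end{proof}

In case (a), the next proof adapts the classical cone argument of stable manifold theory.

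\begin{lemma}\label{lem:null}
For each $n\neq\nb$ there is a Lebesgue null set $\Gamma_n\subset\RR^{2J}$ such that, for every $x(0)$ and $\PP_n$-a.s.\ on $\mathcal E$, we have $\xi(j)\in\Gamma_n$ for all large integers $j$. In case (b) one can take $\Gamma_n=\{\xi_n=0\}$.
\end{lemma}
\begin{proof}
Under $\PP_n$, we have $t^{-1}\log\Phi_n\to\mu_{nn}\ge\eta$. In case (b), if $\xi\to0$ then $\xi_n/\Phi_n$ is eventually constant by~\eqref{eq:xi}, and the constant must be zero.

Consider case (a). Fix a small $\alpha\in(0,1/2)$ and then a small $\varepsilon>0$. Let $\Gamma_n$ be the Borel set of initial points from which
\begin{equation}\label{eq:small}
\|\xi(t)\|+\int_0^t\|\xi(s)\|^\alpha ds<\varepsilon\quad\text{for all }t\ge0
\end{equation}
has $\PP_n$-probability greater than $3/4$. On $\mathcal E$, there is an integer $T$ such that~\eqref{eq:small} holds for the path shifted by any $j\ge T$. Since $x$ is Markov under $\PP_n$, L\'evy's zero-one law, applied for each value of $T$, gives $\xi(j)\in\Gamma_n$ for large $j$. By Fubini's theorem it remains to show that two distinct points of $\Gamma_n$ cannot differ only in the coordinate $\xi_n$.

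Suppose they do. Let $\xi,\xi'$ be the solutions issued from them and driven by the same $Y$. Set $\delta=\xi-\xi'$ and $b=(\|\xi\|^2+\|\xi'\|^2)^{1/2}$. Neither vanishes, because the flow is injective. By~\eqref{eq:xi},
\[
\frac d{dt}\frac{\delta_k}{\Phi_k}=\frac1{\Phi_k}\sum_jM_{kj}\delta_j ,
\]
where $M$ is the mean of the Jacobian of $uF$ on the segment $[\xi',\xi]$. By \textbf{A1} and \textbf{A2}, $u$ and $\nabla u$ vanish at $0$, so $M=o(1)$ as $b\to0$. Let $l$ be the only level adjacent to $\nb$. For $k\ne l$ we have $F_k(0)=0$, and hence $M_{kj}=O(b)$. We balance these two estimates by the rescaling $\zeta_l=b^\alpha\delta_l$ and $\zeta_k=\delta_k$ for $k\ne l$. Conjugating $M$ by this rescaling gives a matrix $\tilde M$ with diagonal entries $o(1)$ and off-diagonal entries $O(b^\alpha)$.

Let $R=\sum_{k\ne n,\nb}|\zeta_k/\zeta_n|$, so that $R(0)=0$. Let $\tau$ be the first time at which $R=1$ or one of the two solutions violates the inequality in~\eqref{eq:small}. Up to $\tau$ we have $\zeta_n\ne0$, and
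\[
\frac{\zeta_k}{\zeta_n}=\Big(b^{\iota\alpha}\frac{\Phi_k}{\Phi_n}\Big)\frac{\delta_k/\Phi_k}{\delta_n/\Phi_n},\qquad\iota\in\{-1,0,1\}.
\]
By~\eqref{eq:Phi}, the drift of $\Phi_k/\Phi_n$ under $\PP_n$ is $-\frac\eta2(n-k)^2\Phi_k/\Phi_n$. The drift and diffusion coefficient of $\log b$ are bounded. So the drift of the factor in parentheses is at most $-\eta/2+C\alpha$ times that factor. The other factor is differentiable in time, and its derivative contributes $(\tilde M\zeta)_k/\zeta_n-\zeta_k(\tilde M\zeta)_n/\zeta_n^2$. Consequently, before $\tau$, the drift of $R$ is at most
\[
\big(-\eta/2+C\alpha+o(1)\big)R+Cb^\alpha\le Cb^\alpha ,
\]
provided $\alpha$ and $\varepsilon$ are small. As $\int_0^\tau b^\alpha dt\le2\varepsilon$, the probability that $R$ reaches $1$ by time $\tau$ is at most $2C\varepsilon$. Thus $\PP_n(\tau<\infty)\le\frac14+\frac14+2C\varepsilon<1$.

On $\{\tau=\infty\}$ and for small $\varepsilon$, we have $\frac d{dt}\log|\delta_n/\Phi_n|=(\tilde M\zeta)_n/\zeta_n\ge-\eta/2$. Since $\mu_{nn}\ge\eta$, this gives $|\delta_n|\to\infty$, contradicting $|\delta_n|<2\varepsilon$.
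\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\emph{The exceptional set.} Let $\mathcal N$ be the set of $x(0)$ such that $\PP_n(\xi(j)\in\Gamma_n)>0$ for some $n\ne\nb$ and some integer $j\ge0$. It does not depend on $\rho_0$. For each path $Y$, the map $x(0)\mapsto x(j)$ is a diffeomorphism, so the preimage of $\{\xi\in\Gamma_n\}$ is null. By Fubini's theorem $\mathcal N$ is null. (Stochastic flows are also used to obtain convergence from almost every point in~\cite{vH}.) In case (b), if~\eqref{eq:theta} does not explode, then no coordinate of $x$ ever vanishes, and so $x(0)\notin\mathcal N$. From now on let $x(0)\notin\mathcal N$.

\medskip\noindent\emph{The limit of $\rho_t$.} By Lemma~\ref{lem:int} and \textbf{A2}, $\int_0^\infty|u|\,dt<\infty$ a.s. The local martingale in~\eqref{eq:p} then has bounded paths. Hence each $p_n$ converges, and $\int_0^\infty p_n^2(m-\lambda_n)^2dt<\infty$. If $\lim p_n>0$, the event
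\[
\Omega_n=\Big\{\int_0^\infty(m-\lambda_n)^2dt<\infty\Big\}
\]
therefore occurs. These events are disjoint, so a.s.\ exactly one occurs, and $p_n\to1$ on $\Omega_n$.

The density of $\PP$ with respect to $\PP_n$ up to time $t$ is
\[
\exp\Big(2\sqrt\eta\int_0^t(m-\lambda_n)\,dW+2\eta\int_0^t(m-\lambda_n)^2ds\Big).
\]
It has a finite limit $\PP$-a.s.\ on $\Omega_n$. Hence the restriction of $\PP$ to $\Omega_n$ is absolutely continuous with respect to $\PP_n$. For $n\ne\nb$, Lemma~\ref{lem:null} and the definition of $\mathcal N$ give $\PP_n(\mathcal E)=0$. Since $\PP(\mathcal E)=1$, we obtain $\PP(\Omega_n)=0$. Thus $p_\nb\to1$ a.s.

\medskip\noindent\emph{The rate.} Now $m\to\lambda_\nb$, so $t^{-1}\log\Phi_k\to-\eta(k-\nb)^2\le-\eta$ for $k\neq\nb$. If $(f/\Phi)'=h/\Phi$ for large $t$ and $t^{-1}\log\Phi\to\mu$, then integration gives $\chi(f)\le\max\{\mu,\chi(h)\}$. Applied to~\eqref{eq:xi}, this yields
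\[
\chi(\xi)\le\max\{-\eta,\ r\chi(\xi)\}.
\]
Since $r>1$ and $\chi(\xi)<0$ by Lemma~\ref{lem:local}, we get $\chi(\xi)\le-\eta$, and also $\chi(u)\le-\eta$. Next, by~\eqref{eq:zakai}, the ratio $y_k=p_k/p_\nb$ satisfies, for large $t$,
\[
\frac d{dt}\frac{y_k}{\Phi_k^2}=-\frac{u\,(\Theta_k(\rho)-y_k\Theta_\nb(\rho))}{p_\nb\,\Phi_k^2}=\frac{O(|u|\sqrt{y_k})}{\Phi_k^2}.
\]
Hence $\chi(y_k)\le\max\{-2\eta,\,-\eta+\chi(y_k)/2\}$. As $\chi(y_k)\le0$, this gives $\chi(y_k)\le-2\eta$. The bounds $d_B(\rho,A_\nb)^2\le2\sum_{k\ne\nb}y_k$ and $d_B(\hat\rho(x),A_\nb)^2\le2\|\xi\|^2$ complete the proof.\qed

\section{Counterexamples}\label{sec:counter}
This section is not used in the proof above. It shows that the two restrictions in Theorem~\ref{thm} cannot be omitted. In the first example $\theta$ never explodes, so the example contradicts~\cite[Theorem~4.4]{AMR} regardless of how the filter is continued.

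\begin{proposition}\label{prop:c1}
Let $N\ge3$ and $\nb=0$, and suppose that $\operatorname{Re}(\bar\rho_0)_{k-1,k}=0$ for all $k$. Let $u=a(1-x_0^2)^\beta$ with $a>0$ and $\beta\ge1$, so that \textbf{A1} and \textbf{A2} hold. Then, for every $\rho_0$, with positive probability neither $\rho_t$ nor $\rho_{\theta_t}$ converges to $A_0$.
\end{proposition}
This covers $\bar\rho_0=I/N$. It also covers the first example of~\cite[Section~6]{AMR}, where $N=4$, $a=10$, $\beta=5$ and the off-diagonal entries of $\bar\rho_0$ are purely imaginary.
\begin{proof}
Here $K=0$, so $z(t)=E_tz(0)$ has positive coordinates, and
\[
L_t:=\log(x_0/x_1)=L_0+\sqrt\eta\,Y_t-\eta(N-2)t .
\]
For Hermitian $H$ we have $\Tr(H\mathcal D_a(H))=-\frac12\Tr([J_z,H]^\dagger[J_z,H])$. So if $\mathcal D_a(H)=0$, then $H$ commutes with $J_z$, hence with $J_y$, and is scalar. Being traceless, $J_z$ is orthogonal to this kernel and lies in the range of the adjoint of $\mathcal D_a$. That is, there is a Hermitian $X$ with $\Tr(X\mathcal D_a(\rho))=\Tr(J_z\rho)$ for all $\rho$.

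The process $S=L-2\eta\Tr(X\rho)$ has a bounded diffusion coefficient and drift $-\eta(N-2)+O(|u-a|)$. Moreover $|u-a|\le Cx_0^2\le Ce^{2S}$. Hence the drift is at most $-\eta/2$ below some level $S_*$. For small $\varepsilon>0$, the process $e^{\varepsilon S}$ is then a supermartingale until $S$ reaches $S_*$. Since the law of $Y_1$ has full support, $\PP(S_1\le S_*-1)>0$. Given this event, $S$ returns to $S_*$ with probability at most $e^{-\varepsilon}<1$. If it does not return, then a.s.\ $L_t\to-\infty$, and so $x_0\to0$. In that case $\rho_t\not\to A_0$, since $\rho_t\to A_0$ would imply $L_t/t\to\eta$.
\end{proof}

\begin{proposition}\label{prop:c2}
Let $N=4$ and $\nb=1$. Assume \textbf{A0} and $\Tr(\rho_0A_0)>0$. There are a feedback satisfying \textbf{A1}, \textbf{A3}, \textbf{A4} and an initial point $x(0)$ with positive coordinates such that $\PP(\rho_t\to A_0)>0$.
\end{proposition}
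\begin{proof}
We work near the point $\xi^*=(\xi_0,\xi_2,\xi_3)=(0,1,1)$. Since $\Phi_0\Phi_2=\Phi_3/\Phi_2^2=e^{-2\eta t}$, the functions $g=\xi_0\xi_2$ and $h=\xi_3/\xi_2^2$ satisfy equations without noise,
\[
\dot g=-2\eta g+uF_g,\qquad\dot h=-2\eta h+uF_h ,
\]
where $F_g,F_h$ are smooth and $F_g(\xi^*)=K_{01}\ne0$. Let $\phi(h)=\max\{h-1,0\}^3$. Near $\xi^*$ define the $\mathcal C^1$ function
\[
u=2\eta\,\frac{\phi(h)-h\phi'(h)}{F_g-\phi'(h)F_h}.
\]
It vanishes for $h\le1$, and it gives $\frac d{dt}(g-\phi(h))=-2\eta\,(g-\phi(h))$. Multiply it by a cutoff equal to one near $\xi^*$, and add even bump functions at $\pm e_0,\pm e_2,\pm e_3$ that vanish on $\{\|\xi\|\le5\}$. If all supports are small, they avoid the closed set $\{x^TJ_zx=\lambda_1\}$. Then \textbf{A1}, \textbf{A3} and \textbf{A4} hold.

Start from $\xi=(\varepsilon^3,1,1+\varepsilon)$, where $g=\phi(h)$. Near $\xi^*$ we have $\dot h\le-\eta$. So for small $\varepsilon$, with positive probability, $h$ reaches $1$ at a time $T\le\varepsilon/\eta$ while $\xi$ has stayed near $\xi^*$ and $p_0$ has stayed positive. At that time $g=0$, that is, $\xi_0=0$. Afterwards $\xi_0=0$, $0<h\le1$ and $u=0$ as long as $\xi_2<2$.

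By~\eqref{eq:zakai}, the output of the uncontrolled system after $T$ has law $\sum_np_n(T)\PP_n$. Under $\PP_0$ its state tends to $A_0$, and $\log\xi_2$ is a Brownian motion with drift $\mu_{02}=-3\eta$. With positive probability $\xi_2$ therefore never reaches $2$, and on this event the controlled and uncontrolled systems coincide.
\end{proof}

\section{Conclusion}\label{sec:concl}
In amplitude coordinates, stabilization by the projection filter reduces to two facts. Under \textbf{A0} and the feedback conditions of~\cite{AMR} on $\Sph$, the filter reaches the target from every initial condition. From almost every initial condition of the filter, the true state follows it with exponent at most $-\eta$. Proposition~\ref{prop:c2} shows that exceptional initial populations can occur for an intermediate target. We do not know whether, under \textbf{A0}, exceptional initial points with positive coordinates can occur for the two extreme targets.

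\appendix
\section{Standard tools from stochastic analysis}\label{app}
Besides It\^o's formula and Girsanov's theorem, we use the following results.

\paragraph{Support theorem \cite{SV}.} Consider $dq=f(q)\,dt+g(q)\circ dY$, where $Y$ is a Wiener process, $f$ is bounded and Lipschitz, and $g$ is smooth and bounded with bounded derivatives. The support of the law of $q$ is the closure, for locally uniform convergence, of the set of solutions of $\dot q=f(q)+g(q)v$ with $v$ piecewise constant. Our state space is compact, so the coefficients may be cut off outside it. Positivity of probabilities over a finite horizon passes from the Wiener measure to $\PP$ by equivalence.

\paragraph{Feller property \cite{RY}.} The solution of an It\^o equation with Lipschitz coefficients is a strong Markov process. For each open set $\mathcal B$, the probability that $q_t\in\mathcal B$ is lower semicontinuous in $q_0$.

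\paragraph{Martingales \cite{RY}.} A nonnegative continuous supermartingale $U$ converges a.s., and $\PP(\sup_tU_t\ge a)\le\mathbb E(U_0)/a$ for $a>0$. For a continuous local martingale, the events that it is bounded, that it converges, and that its total quadratic variation is finite coincide a.s. If its diffusion coefficient is bounded, it is $o(t)$ a.s. L\'evy's zero-one law states that $\PP(A\mid\mathcal F_t)\to\mathbf 1_A$ a.s.\ for every $A\in\mathcal F_\infty$.

\paragraph{Absolute continuity \cite[Section~4.3]{Dur}.} If $\PP$ has density $\Lambda_j$ with respect to $\mathbb Q$ on $\mathcal F_j$ for each integer $j$, then the restriction of $\PP$ to $\{\limsup_j\Lambda_j<\infty\}$ is absolutely continuous with respect to $\mathbb Q$ on $\mathcal F_\infty$.

\end{document}
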